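# The Limits of Linear Preprocessing for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-time random projection of the data can make the number of communication rounds for distributed least squares independent of the condition number $\kappa$. We determine how much storage this requires. Each worker may store an arbitrary random linear function of the $n\times d$ data matrix, the shares may overlap in any way, and messages may be arbitrary functions of the shares. For a fixed number of workers exchanging $d^{1+o(1)}$ bits in high dimension, there is a sharp threshold at $d^2$ stored numbers per worker. Above it, $O(\log(1/\epsilon))$ rounds suffice. Below it, every scheme needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds, which is the cost without preprocessing. For schemes that tolerate an arbitrarily small independent noise in each share, we also find the dependence on the number of workers $N$ and the storage $\beta d^2\le d^2/2$. The optimal number of rounds has order $\sqrt\kappa\log(1/\epsilon)\log(1/\beta)/\log N$, even when $o(d^2)$ bits may be sent.

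## 1. Introduction

Candès, Jiang and Pilanci proposed distributing the problem of minimizing $f(x)=\frac12\|Ax-b\|_2^2$ by random projections. In their method, RDMM, worker $i$ receives a sketch $S_iA$ once, and afterwards only a few vectors are exchanged per round. The purpose is a convergence rate that does not depend on the condition number $\kappa$ of $A^\top A$. The price is that each $S_i$ must be a subspace embedding, so each worker holds at least $d$ rows, or $d^2$ numbers. In high dimension this is often the very amount of memory that a worker lacks.

It is not evident that this price has to be paid. A smaller sketch is not a preconditioner, but the workers need not build a preconditioner. They could store overlapping or coded shares, mix columns as well as rows, and send messages that are not matrix-vector products. Redundancy is known to save rounds (Demmel et al., 2008; Haddadpour et al., 2018).

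We show that the price has to be paid under every linear preprocessing. Our main theorem concerns Gaussian data. It says that if every worker misses a constant fraction of the degrees of freedom of $A$, then one round of any protocol is worth only a bounded number of Krylov steps. From it we derive the storage threshold $d^2$ and the tradeoff between storage, workers and rounds. We also show that row sketches must be random, and that geometric convergence cannot be replaced by termination in a fixed number of rounds.

## 2. Related Work

Preconditioning with a sketch goes back to Rokhlin & Tygert (2008). Gaussian sketches work with any constant oversampling (Meng et al., 2014), and Lacotte & Pilanci (2020) found the best first-order method that uses such a preconditioner. These results give the easy side of our threshold. Linear encodings of the data are also the basis of coded computing (Karakus et al., 2017; Dutta et al., 2020), and Haddadpour et al. (2018) use them to merge several iterations of a linear solver into one round.

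The closest lower bounds are those of Arjevani & Shamir (2015) and Lee et al. (2015). The first proves an $\Omega(\sqrt\kappa\log(1/\epsilon))$ round bound for adversarially split objectives, and the second treats randomly allocated data points. Both multi-round bounds restrict the iterates to certain linear spans, and neither allows the data to be encoded. Bit lower bounds for regression (Vempala et al., 2020; Ghadiri et al., 2024) also take the split of the data as given. Matrix-vector query bounds (Dereziński et al., 2026; Shamir, 2026) do not cover workers who read a constant fraction of the matrix, and bounds for a single linear sketch (Li & Woodruff, 2016) do not cover workers who jointly know all of it. We know of no earlier round lower bound for least squares under general linear preprocessing.

Our proofs borrow from two areas. From pointer jumping we take the round-by-round induction of Nisan & Wigderson (1993) and the method of Viola & Wigderson (2009), who dilute a message by duplicating the input its sender cannot see. From free probability we take the fact that crossing pairings of large Gaussian matrices are negligible (Voiculescu, 1991; Bandeira et al., 2023). The main new step is a reduction from arbitrary linear shares of one matrix to games about products of independent matrices.

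## 3. Matrix Product Lower Bound

We begin with those games. Call a random matrix *standard* if it has at most $n$ rows, at most $n$ columns, and independent $\mathcal N(0,1/n)$ entries. Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

**Proposition 1** (Products Cannot Be Predicted). *Fix $D$. Let $G_1,\dots,G_D$ be independent standard matrices of compatible sizes and let $b$ be a fixed unit vector. Consider a deterministic protocol that sends at most $B$ bits and outputs $\hat x$ with $\|\hat x\|\le1$. Put $v=\mathbb E|\langle\hat x,G_D\cdots G_1b\rangle|$.*

*(a) Suppose speakers $1,\dots,D$ speak once each, in this order, and speaker $D$ produces $\hat x$. Speaker $s$ sees the earlier messages and every matrix except $G_s$. Then*
$$v\le C_D\big(n^{-1}+Bn^{-1-1/D}\big)^{1/2}.$$

*(b) Suppose each matrix is either public or held by exactly one worker. The workers broadcast simultaneously for $R\ge1$ rounds, and $\hat x$ is a function of the messages and the public matrices. If the owner changes at least $R$ times along the sequence of private matrices and $B=o(n^2)$, then $v\to0$, uniformly over protocols and $b$.*

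In both parts $B$ may be much larger than the length of a vector, so the obstacle is the order in which information becomes available. The proofs are in Appendices A.2 and A.3.

## 4. Lower Bound For Quadratic Loss

### 4.1. Linear Preprocessing

**Definition 1.** A *linear preprocessing* is a family of linear maps $L_1,\dots,L_N$ defined on $\mathbb R^{n\times d}$, possibly random but independent of $(A,b)$. Worker $i$ stores the *share* $L_i(A+\sigma\Xi_i)$, where $\Xi_1,\dots,\Xi_N$ are independent standard $n\times d$ matrices. Its *storage* is $\operatorname{rank}L_i$. The preprocessing is *exact* if $\sigma=0$ and *noisy* if $\sigma>0$.

A row sketch $L_i(A)=S_iA$ with $m$ rows has storage at most $md$. Column sketches, two-sided sketches, replication and polynomial codes are also covered. The noise represents a backward error of norm $O(\sigma)$, made independently in forming each share.

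A *protocol* has $R\ge1$ rounds. In each round all workers simultaneously broadcast messages of prescribed lengths, $B$ bits in total over the whole run. A message is any measurable function of the sender's share and the earlier rounds. The output $\hat x$ is a function of the messages. The vector $b$, the maps $L_i$ and any random coins are known to everyone.

All limits below are taken as $d\to\infty$ with $R$ and the other named constants fixed. We write $o_P(1)$ for a quantity that tends to zero in probability.

### 4.2. Gaussian Data

Let $A$ be a standard $n\times d$ matrix with $d/n\to\theta\in(0,1)$, and let $b\sim\mathcal N(0,I_n/n)$ be independent of $A$. For a continuous function $h$ on $(0,\infty)$, put
$$x_h=h(A^\top A)A^\top b .$$
The least squares solution corresponds to $h(\lambda)=1/\lambda$. Let $\nu$ be the semicircle law on $[(1-\sqrt\theta)^2,(1+\sqrt\theta)^2]$, and define
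$$e_k(h)=\theta\min_{\deg p<k}\int(h-p)^2\,d\nu .$$
This is the limiting squared distance from $x_h$ to the Krylov space spanned by $A^\top b,\dots,(A^\top A)^{k-1}A^\top b$.

The following theorem compares every protocol with this Krylov space. Its proof, in Appendix A.4, expands $x_h$ in words whose letters are linear images of the data. Most of the mass of a long word lies on letters that fall in the kernels of the workers' maps, in the order in which the workers speak. Proposition 1 shows that $\hat x$ is nearly orthogonal to all such words.

**Theorem 2** (A Round Is Worth at Most $\tau$ Krylov Steps). *Suppose $\operatorname{rank}L_i\le\alpha nd$ for every $i$, where $0<\alpha<1$, and that one of the following holds.*

*(i) The preprocessing is exact, $\alpha\ge1/2$, $\sum_i\operatorname{rank}L_i\le\rho nd$, and $B=d^{1+o(1)}$. The number of workers is arbitrary. Set*
$$\tau=\frac{2(4\rho+1)}{1-\alpha}.$$

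*(ii) The noise level $\sigma$ is bounded away from $0$ and $\infty$, $N$ is fixed, and $B=o(d^2)$. Set*
$$\tau=\frac{2\log\big(2N/(1-\sqrt\alpha)\big)}{\log(1/\alpha)}.$$

*Then every $R$-round protocol satisfies*
$$\|\hat x-x_h\|^2\ge\tfrac12\,e_{\lfloor\tau R\rfloor}(h)-o_P(1).$$

In case (ii) the value of $\tau$ does not depend on $\sigma$. The noise may therefore be far smaller than the target accuracy.

### 4.3. Worst-Case Data

We say that a protocol *solves* $\mathrm{LS}(\kappa,\epsilon)$ if, for every $A$ with $\kappa^{-1}I\preceq A^\top A\preceq I$ and every $\|b\|\le1$, it returns $\hat x$ with $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $2/3$. From now on $\kappa\ge576$ and $\epsilon\le10^{-3}$.

**Theorem 3** (Lower Bound for Quadratic Loss). *Let $0<\beta<1$. Suppose that for infinitely many $d$ an $R$-round protocol solves $\mathrm{LS}(\kappa,\epsilon)$ with storage at most $\beta d^2$ per worker. Then*
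$$R\ge\frac{\sqrt\kappa}{16\tau}\log\frac1{512\epsilon}$$
*in each of the following cases.*

*(i) The preprocessing is exact, $n\ge2d$, the total storage is at most $\rho d^2$, and $B=d^{1+o(1)}$. Here $\tau$ is given by Theorem 2(i) with $\alpha=\max(\beta,1/2)$.*

*(ii) The noise level $\sigma>0$ and $N$ are fixed, $n=2d$, and $B=o(d^2)$. Here $\tau$ is given by Theorem 2(ii) with $\alpha=\beta$.*

The proof, in Appendix A.5, adds one row and one column to a nearly square Gaussian matrix.

### 4.4. Matching Algorithms

For the upper bound we use the known idea of replicating rows so as to take several Krylov steps per round (Demmel et al., 2008). Split $(A,b)$ into row blocks $(A_u,b_u)$ for $u\le K$. When $j$ steps of Chebyshev iteration are expanded using $A^\top A=\sum_uA_u^\top A_u$ and $A^\top b=\sum_uA_u^\top b_u$, every term involves at most $j$ blocks.

**Algorithm 1** Replicated Chebyshev Iteration

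> **Input:** $K$ row blocks, and one worker storing each set of $j$ blocks.
> Initialize the two current iterates to $0$.
> **for** each round **do**
> &emsp;Assign each term in the expansion of the next $j$ steps to one worker holding its blocks.
> &emsp;Each worker broadcasts its contributions to the two new iterates.
> &emsp;All workers add up the contributions.
> **end for**
> **Output:** The last iterate.

Let $R^*$ be the least number of rounds in which $\mathrm{LS}(\kappa,\epsilon)$ can be solved for all large $d$, with $n=2d$ and $N$ workers of storage at most $\beta d^2$. The next theorem is proved in Appendix A.6.

**Theorem 4** (Threshold and Tradeoff).

*(i) Consider exact preprocessing with $B=d^{1+o(1)}$, $N\ge3$ and $\beta>2/N$. With constants depending only on $N$ and $\beta$,*
$$R^*=\Theta\big(\sqrt\kappa\log(1/\epsilon)\big)\ \text{ if }\beta<1,\qquad R^*=O\big(\log(1/\epsilon)\big)\ \text{ if }\beta>1 .$$

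*(ii) Consider noisy preprocessing with $B=o(d^2)$, $\beta\le1/2$ and $N\ge11/\beta$. For every $\sigma>0$ that is small enough in terms of $\kappa,\epsilon,\beta,N$, and with absolute constants,*
$$R^*=\Theta\left(\left\lceil\frac{\sqrt\kappa\,\log(1/\epsilon)\,\log(1/\beta)}{\log N}\right\rceil\right).$$

*All the upper bounds use $O(d\log d)$ bits.*

In the range of part (ii), no noise-tolerant code improves on plain replication by more than an absolute constant. Removing the dependence on $\kappa$ there takes $e^{\Omega(\sqrt\kappa)}$ workers.

## 5. Consequences For Sketched Solvers

### 5.1. Deterministic Sketches

Above the threshold, row sketches work only because they are random. Fixed ones fail even when each worker holds all but $d$ of the $n$ rows.

**Corollary 1** (Randomness Is Necessary). *Fix $N\ge2$ and let $n\ge2d$. Suppose worker $i$ stores $S_iA$, where $S_i$ is deterministic and has at most $n-d$ rows. Any protocol with $B=d^{1+o(1)}$ that solves $\mathrm{LS}(\kappa,\epsilon)$ for infinitely many $d$ has*
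$$R\ge\frac{\sqrt\kappa}{288N^2}\log\frac1{512\epsilon}.$$

The proof is at the end of Appendix A.5.

### 5.2. Regularized Least Squares and Cone Solvers

The monic orthogonal polynomials $p_t$ of $\nu$ are rescaled Chebyshev polynomials of the second kind. For $0\le z\le1$ and $\lambda$ in the support of $\nu$,
$$\int p_t^2\,d\nu=\theta^t,\qquad\sum_{t\ge0}(-z)^tp_t(\lambda)=\frac1{1+z(\lambda-1-\theta)+\theta z^2}.\tag{1}$$
Given $\eta\ge0$, let $z\in(0,1]$ solve $\eta z=(1-z)(1-\theta z)$. For $h(\lambda)=1/(\lambda+\eta)$, equation (1) gives $h=z\sum_t(-z)^tp_t$, and hence
$$e_k(h)=\frac{(\theta z^2)^{k+1}}{1-\theta z^2}.\tag{2}$$
Since $\|x_h\|^2\to e_0(h)$, Theorem 2 has the following consequence.

**Corollary 2** (Convergence Is at Best Geometric). *In the setting of Theorem 2, the ridge solution $x^*=(A^\top A+\eta I)^{-1}A^\top b$ satisfies*
$$\|\hat x-x^*\|^2\ge\tfrac12(\theta z^2)^{\tau R}\|x^*\|^2-o_P(1).$$

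This holds above the storage threshold too. If a mixed matrix is split evenly among $N\ge2$ workers, as in RDMM, we may take $\alpha=1/2$ and $\rho=1$. The relative squared error for least squares is then at least $\frac12(d/n)^{20R}-o_P(1)$, whatever iteration follows the mixing. The case $\eta=1$ is an instance of the linear system in the splitting cone solver considered by Candès, Jiang and Pilanci. Solving that system from a cold start to tolerance $\zeta$ thus takes $\Omega(\log(1/\zeta))$ rounds.

## 6. Discussion

With bounded redundancy, linear preprocessing can remove the condition number only if some worker stores essentially $d^2$ numbers, which is enough to hold a preconditioner. Some restriction such as linearity is needed, since workers holding pieces of the pseudoinverse of $A$ would finish in one round.

Our bounds have two limitations. First, they are asymptotic in $d$, and the proofs need $d$ to be at least exponential in $R$. We do not know whether they hold when $\kappa$ is a power of $d$. Second, for exact preprocessing we allow only $d^{1+o(1)}$ bits, and we bound the speedup from redundancy $\rho$ by $O(\rho)$, whereas Algorithm 1 achieves order $\log\rho$ for fixed $\beta$. By Theorem 4(ii), a code that did substantially better would have to fail under every fixed level of noise.

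## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Candès, E., Jiang, Q., and Pilanci, M. Randomized alternating direction methods for efficient distributed optimization. Preprint.

Demmel, J., Hoemmen, M., Mohiyuddin, M., and Yelick, K. Avoiding communication in sparse matrix computations. *IPDPS*, 2008.

Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. *COLT*, 2026.

Dutta, S., Fahim, M., Haddadpour, F., Jeong, H., Cadambe, V., and Grover, P. On the optimal recovery threshold of coded matrix multiplication. *IEEE Trans. Inf. Theory*, 66, 2020.

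Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Haddadpour, F., Yang, Y., Chaudhari, M., Cadambe, V. R., and Grover, P. Straggler-resilient and communication-efficient distributed iterative linear solver. arXiv:1806.06140, 2018.

Karakus, C., Sun, Y., Diggavi, S., and Yin, W. Straggler mitigation in distributed optimization through data encoding. *NIPS*, 2017.

Lacotte, J. and Pilanci, M. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020.

Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

Li, Y. and Woodruff, D. P. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

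Meng, X., Saunders, M. A., and Mahoney, M. W. LSRN: A parallel iterative solver for strongly over- or underdetermined systems. *SIAM J. Sci. Comput.*, 36, 2014.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

Rokhlin, V. and Tygert, M. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 105, 2008.

Saad, Y. *Iterative Methods for Sparse Linear Systems*. SIAM, 2003.

Shamir, O. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

Vempala, S. S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. *SODA*, 2020.

Viola, E. and Wigderson, A. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 29, 2009.

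Voiculescu, D. Limit laws for random matrices and free products. *Invent. Math.*, 104, 1991.

## A. Missing Proofs

### A.1. Standard Facts

We use Isserlis' formula for Gaussian moments and the following facts (Bai & Silverstein, 2010; Boucheron et al., 2013). Information is measured in nats.

**(F1)** A standard matrix has $\mathbb E\|G\|\le2$, and each moment of $\|G\|$ is bounded uniformly in $n$.

**(F2)** For $A,b$ as in Section 4.2, the extreme singular values of $A$ converge in probability to $1\pm\sqrt\theta$. By the Marchenko–Pastur law, $b^\top A\,g(A^\top A)A^\top b\to\theta\int g\,d\nu$ in probability for every continuous $g$ on $(0,\infty)$. For polynomial $g$ the expectations also converge.

**(F3)** Let $\gamma=\mathcal N(0,I/n)$ in any dimension. If $F$ is $L$-Lipschitz with median $0$, then $\gamma(F>t)\le e^{-nt^2/(2L^2)}$ for $t>0$. Any law $\mu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\mu\|\gamma)/n$ (Talagrand, 1996). For a Gaussian vector with covariance $\Sigma$, $\operatorname{Var}F\le\|\Sigma\|\,\mathbb E\|\nabla F\|^2$.

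**(F4)** For any two laws, $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^F$.

### A.2. Proof of Proposition 1(a)

*Proof.* Constants $C$ depend only on $D$. Let $q=\lfloor n^{1/D}\rfloor$ and $q_s=q^{s-1}$. A *stage-$s$ system* consists of:

- a random variable $S$, jointly distributed with the independent standard matrices $G_s,\dots,G_D$;
- a matrix $Z=Z(S)$ with $q_s$ columns and $\|Z\|\le4^{s-1}$;
- a protocol as in (a) for speakers $s,\dots,D$, who all see $S$, with messages of at most $q_sB$ bits each and an output $\hat X$ that has $q_s$ columns and $\|\hat X\|_F^2\le q_s$.

Put
$$v_s=q_s^{-1}\,\mathbb E\langle\hat X,G_D\cdots G_sZ\rangle,\qquad I_s=I(S;G_s,\dots,G_D).$$
At stage 1, let $S\in\{\pm1\}$ be the sign of $\langle\hat x,G_D\cdots G_1b\rangle$, and take $Z=b$ and $\hat X=S\hat x$. Then $v_1=v$ and $I_1\le1$.

*Passing from stage $s<D$ to stage $s+1$.* Write $Y=(G_{s+1},\dots,G_D)$. The message $M$ of speaker $s$ is a function of $(S,Y)$. Given $(S,Y)$, draw $\Gamma=(G^1,\dots,G^q)$ with independent components from the conditional law of $G_s$. Set $S'=(S,\Gamma,M)$.

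The remaining speakers run $q$ copies of the old protocol, using $G^a$ in place of $G_s$ in copy $a$. The same message $M$ is correct for every copy. Let $\hat X'$ be the $q$ outputs placed side by side, and let $\tilde Z=[G^1Z,\dots,G^qZ]$. Each triple $(S,G^a,Y)$ has the law of $(S,G_s,Y)$, so
$$v_s=q_{s+1}^{-1}\,\mathbb E\langle\hat X',G_D\cdots G_{s+1}\tilde Z\rangle.\tag{3}$$
Let $Z'$ be the matrix of operator norm at most $4^s$ nearest to $\tilde Z$ in Frobenius norm. Then $S'$, $Z'$ and the new protocol form a stage-$(s+1)$ system.

*Information.* Let $\iota=I(G_s;S,Y)$. Since $G_s$ and $Y$ are independent, $I_s=I(S;Y)+\iota$. Let $\gamma$ be the law of $q$ independent standard matrices. Conditional independence and the chain rule give
$$q\iota=\mathbb E\,\mathrm{KL}(P_{\Gamma|S,Y}\|\gamma)=I(\Gamma;Y\mid S)+\mathbb E\,\mathrm{KL}(P_{\Gamma|S}\|\gamma).\tag{4}$$
Hence $I_{s+1}\le I(S;Y)+q\iota+q_sB\le qI_s+q_sB$. By induction,
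$$I_s/q_s\le1+DB/q\qquad\text{for all }s.\tag{5}$$

*Change in value.* Let $\delta=\|\tilde Z-Z'\|_F$. For fixed $S$, this is a $4^{s-1}$-Lipschitz function of $\Gamma$. Write $Z=UZ_0$, where $U$ has at most $q_s$ orthonormal columns and $\|Z_0\|=\|Z\|$. Then
$$\tilde Z=[G^1U,\dots,G^qU](I_q\otimes Z_0).$$
If $\Gamma$ had law $\gamma$, the first factor would be standard, because $q_{s+1}\le n$. By (F1) its norm would be at most $4$ with probability at least $1/2$. Thus $\delta$ has median $0$ under $\gamma$, and (F3) gives $\mathbb E_\gamma\exp\big(n\delta^2/(4\cdot16^{s-1})\big)\le2$.

By (F4) and (4), $\mathbb E\delta^2\le C(qI_s+1)/n$ under the true law. From (3), Cauchy–Schwarz and (F1),
$$|v_{s+1}-v_s|\le C\Big(\frac{\mathbb E\delta^2}{q_{s+1}}\Big)^{1/2}\le C\Big(\frac{1+I_s/q_s}{n}\Big)^{1/2}.\tag{6}$$

*Last stage.* At stage $D$, both $\hat X$ and $Z$ are functions of $S$, and $\|\hat XZ^\top\|_F^2\le Cq_D$. Apply (F4) to $t\langle G_D,\hat XZ^\top\rangle$, with $\mu'$ the law under which $S$ and $G_D$ are independent. This gives $tq_Dv_D\le I_D+Ct^2q_D/n$ for all $t>0$. Therefore $v_D\le C\big(I_D/(q_Dn)\big)^{1/2}$. Together with (5), (6) and $q\ge n^{1/D}/2$, this proves the claim. □

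### A.3. Proof of Proposition 1(b)

*Proof.* It suffices to treat an arbitrary sequence of protocols and unit vectors. We write $O_P(1)$ for a sequence bounded in probability.

Call a random vector $z$ *flat given* a $\sigma$-field $\mathcal F$ if, on an extension of the probability space, there is $\tilde z$ with
$$\|z-\tilde z\|=o_P(1),\qquad n\,\big\|\mathbb E[\tilde z\tilde z^\top\mid\mathcal F]\big\|=O_P(1).$$
Suppose $z$ is flat given $\mathcal F$, and let $\Delta$ be a random matrix that is conditionally independent of $z$ given $\mathcal F$. Then
$$\|\Delta\|=O_P(1)\ \text{ and }\ \|\Delta\|_F^2/n=o_P(1)\quad\Longrightarrow\quad\|\Delta z\|=o_P(1).\tag{7}$$
To see this, redraw $\tilde z$ from its conditional law given $(z,\mathcal F)$ with fresh randomness. It is then conditionally independent of $\Delta$ given $\mathcal F$, so $\mathbb E[\|\Delta\tilde z\|^2\mid\mathcal F,\Delta]=o_P(1)$.

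By adding silent rounds we may assume that the owner changes exactly $R$ times. Group consecutive factors so that $G_D\cdots G_1=W_{R+1}\cdots W_1$. Here each $W_r$ has at least one private factor, all its private factors belong to one worker $i_r$, and $i_r\ne i_{r+1}$.

Let $z_0=b$. Let $z_r$ be $W_rz_{r-1}$ with each coordinate rounded to the nearest multiple of $1/n$ in $[-n,n]$. Then $z_r$ takes $e^{O(n\log n)}$ values and $\|z_r-W_r\cdots W_1b\|=o_P(1)$.

Let $\mathcal F_r$ be generated by the public matrices, the messages of rounds before $r$, and $z_1,\dots,z_{r-1}$. Each of these messages and vectors is a discrete function of one worker's input and of variables revealed before it. Conditioning on them one at a time shows that the workers' inputs are independent given $\mathcal F_r$.

We claim that $z_r$ is flat given $\mathcal F_r$. For $r=1$ take $\tilde z=W_1b$. Its private factors are independent of $\mathcal F_1$, and a standard matrix maps a fixed vector $y$ to a centered vector with covariance $\|y\|^2I/n$. With (F1), this gives flatness.

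Assume the claim for some $r\le R$. Let $Y$ be the list of private factors of $W_{r+1}$. Let $\mathcal G$ be generated by $\mathcal F_r$ and the round-$r$ message of worker $i_{r+1}$. Then $I(Y;\mathcal G)\le B+O(n\log n)=o(n^2)$. Apply the coupling in (F3) conditionally on $\mathcal G$. From $(Y,\mathcal G)$ and fresh randomness we obtain a list $\tilde Y$ of independent standard matrices, independent of $\mathcal G$, with $\mathbb E\|Y-\tilde Y\|_F^2=o(n)$.

Let $\tilde W$ be $W_{r+1}$ with $\tilde Y$ in place of $Y$, and put $\Delta=W_{r+1}-\tilde W$. By telescoping and (F1), $\Delta$ satisfies the two norm conditions in (7). Given $\mathcal F_r$, the matrix $\Delta$ depends only on the input of $i_{r+1}$ and fresh randomness, while $z_r$ depends only on the input of $i_r$. So (7) applies, and $\|z_{r+1}-\tilde Wz_r\|=o_P(1)$.

Given $\mathcal G$, the list $\tilde Y$ is independent of the inputs of all workers other than $i_{r+1}$. These inputs and $\mathcal G$ determine $\mathcal F_{r+1}$. Hence $\tilde Y$ is independent of $\mathcal F_{r+1}$. Since $z_r$ is $\mathcal F_{r+1}$-measurable, the choice $\tilde z=\tilde Wz_r$ proves the claim for $r+1$, as in the base case.

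Finally, $\hat x$ is $\mathcal F_{R+1}$-measurable. Taking $\Delta=\hat x^\top$ in (7) gives $\langle\hat x,G_D\cdots G_1b\rangle=o_P(1)$. Its second moment is bounded, so $v\to0$. □

### A.4. Proof of Theorem 2

It is enough to prove the theorem for every deterministic sequence of maps and protocols. The bound is then uniform, and we may average over the public randomness. By (F2), a fixed ball contains $x_h$ with probability tending to one. Projecting onto that ball, we may assume that $\|\hat x\|$ is bounded.

**Words.** Let $\mathcal H=\mathbb R^{n\times d}$ with the trace inner product. In case (i) let $\mathcal X=\mathcal H$ and $X=A$. In case (ii) let $\mathcal X=\mathcal H^{N+1}$ and $X=(A,\Xi_1,\dots,\Xi_N)$. In both cases $X\sim\mathcal N(0,I/n)$, and $\hat x$ is a function of $(X,b)$.

A *letter* is a linear map $O:\mathcal H\to\mathcal X$ with $\|O\|\le1$. The inclusion $J$ of the first component is a letter, and $J^*X=A$. A *word* is a tuple $\mathbf O=(O_1,\dots,O_\ell)$ of letters. We also write $\mathbf O$ for the map $O_1\otimes\dots\otimes O_\ell$. For linear maps from $\mathcal H^{\otimes\ell}$ to $\mathcal X^{\otimes\ell}$, define
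$$[\Psi,\Psi']=(nd)^{-\ell}\operatorname{tr}(\Psi^*\Psi'),\qquad|\Psi|^2=[\Psi,\Psi].$$
In particular $|J^{\otimes\ell}|=1$.

Given a word, put $D=2\ell-1$, $F_{2r-1}=O_r$ and $F_{2r}=J$. We can realize $X$ as
$$X=D^{-1/2}\sum_{s=1}^DF_sG_s+\Big(I-D^{-1}\sum_{s=1}^DF_sF_s^*\Big)^{1/2}X_0,\tag{8}$$
where $G_1,\dots,G_D$ are standard $n\times d$ matrices, $X_0$ has the law of $X$, and all of these and $b$ are independent. Define
$$w(G)=G_D^\top G_{D-1}G_{D-2}^\top\cdots G_2G_1^\top b,\qquad\psi_{\mathbf O}=D^{D/2}\,\mathbb E[w(G)\mid X,b].$$
Each $\psi_{\mathbf O}$ is a function of $(X,b)$. By Jensen's inequality,
$$\mathbb E|\langle\hat x,\psi_{\mathbf O}\rangle|\le D^{D/2}\,\mathbb E|\langle\hat x,w(G)\rangle|.\tag{9}$$

**Lemma 1.** *Uniformly over words of fixed lengths $\ell$ and $\ell'$,*
$$\langle\psi_{\mathbf O},\psi_{\mathbf O'}\rangle=\begin{cases}\theta^\ell[\mathbf O,\mathbf O']+o_P(1)&\text{if }\ell=\ell',\\ o_P(1)&\text{otherwise.}\end{cases}$$
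*Moreover, $\|\psi_{J^{\otimes\ell}}-p_{\ell-1}(A^\top A)A^\top b\|=o_P(1)$.*

*Proof.* Take the families $G$ and $G'$ of the two words to be conditionally independent given $X$, and independent of $b$. They are jointly Gaussian, with $\operatorname{Cov}(G_r,G'_s)=F_r^*F'_s/(n\sqrt{DD'})$, and
$$\langle\psi_{\mathbf O},\psi_{\mathbf O'}\rangle=D^{D/2}D'^{D'/2}\,\mathbb E\big[\langle w(G),w(G')\rangle\mid X,b\big].$$
The covariance of $(G,G',b)$ has norm at most $2/n$. The gradient of $\langle w(G),w(G')\rangle$ in any one matrix has rank one, with Frobenius norm at most $\|b\|^2$ times the product of the other operator norms. The gradient in $b$ is bounded similarly. By (F1) and (F3), the variance of $\langle\psi_{\mathbf O},\psi_{\mathbf O'}\rangle$ is $O(1/n)$. It remains to find its mean.

The matrices within each family are independent, so Isserlis' formula must pair every $G'_s$ with some $G_{\pi(s)}$, and conversely. The mean is therefore zero if $\ell\ne\ell'$. If $\ell=\ell'$, it equals $\sum_\pi T_\pi$, summed over permutations of $\{1,\dots,D\}$, where
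$$T_\pi=\mathbb E\langle w(Y),w(Y')\rangle .$$
Here $(Y_{\pi(s)},Y'_s)$, for $s\le D$, are independent jointly Gaussian pairs of standard matrices with cross-covariance $F_{\pi(s)}^*F'_s/n$. Such pairs exist because $\|F_{\pi(s)}^*F_s'\|\le1$.

*The identity permutation.* Expand $w(Y)$ in coordinates. Factor $2r-1$ contributes an entry $(i_r,j_r)$, and factor $2r$ contributes the entry $(i_{r+1},j_r)$. The even factors have cross-covariance $I/n$. Together with the expectation over $b$ and the outer inner product, they force $w(Y)$ and $w(Y')$ to use the same indices. Hence
$$T_{\mathrm{id}}=n^{-2\ell}\prod_{r=1}^\ell\operatorname{tr}(O_r^*O'_r)=(d/n)^\ell[\mathbf O,\mathbf O'].$$

*The other permutations.* Absorb the transposes into the names of the matrices. Choose $s$ such that $a=\pi(s)$ exceeds $c=\pi(s+1)$. Condition on $b$ and on all pairs except $(Y_a,Y'_s)$ and $(Y_c,Y'_{s+1})$. The inner product takes the form
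$$u^\top Y_c^\top MY_a^\top M'Y'_{s+1}Y'_su',$$
where $u,u',M,M'$ are now fixed. Put
$$y=Y_cu,\quad y'=Y'_su',\quad\Gamma=\mathbb E[Y'_{s+1}\mid y],\quad\Gamma'=\mathbb E[Y_a\mid y'].$$
The two pairs are independent, so the conditional mean of the inner product is $\mathbb E\langle\Gamma'M^\top y,M'\Gamma y'\rangle$.

The entries of $Y'_{s+1}$ are orthogonal in $L^2$, each with squared norm $1/n$. The entries of $\Gamma$ are their projections onto the span of the at most $n$ coordinates of $y$. Bessel's inequality gives $\mathbb E\|\Gamma\|_F^2\le1$, and likewise $\mathbb E\|\Gamma'\|_F^2\le1$. Since $y$ is independent of $\Gamma'$ and has covariance $\|u\|^2I/n$, and similarly for $y'$ and $\Gamma$,
$$\mathbb E\|\Gamma'M^\top y\|^2\le\frac{\|M\|^2\|u\|^2}n,\qquad\mathbb E\|M'\Gamma y'\|^2\le\frac{\|M'\|^2\|u'\|^2}n .$$
Cauchy–Schwarz and (F1) give $T_\pi=O(1/n)$. This proves the first assertion.

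For the second, let $\phi=\psi_{J^{\otimes\ell}}$ and $x=p_{\ell-1}(A^\top A)A^\top b$. In $\mathbb E\langle x,\phi\rangle=D^{D/2}\mathbb E\langle x,w(G)\rangle$, each $G_s$ must be paired with a factor $A$, with covariance $I/(n\sqrt D)$. Only the leading monomial of $x$ has $D$ such factors, and it yields the same sum $\sum_\pi T_\pi$ as $\mathbb E\|\phi\|^2$. Therefore $\mathbb E\|x-\phi\|^2=\mathbb E\|x\|^2-\mathbb E\|\phi\|^2$. Both terms tend to $\theta^\ell$, by (F2), (1) and the computation above. □

**Lemma 2.** *For each fixed integer $\ell>\tau R$ there is a linear combination $\Psi_\ell$ of words of length $\ell$, with the number of terms and the coefficients bounded independently of $d$, such that*
$$|J^{\otimes\ell}-\Psi_\ell|^2\le\tfrac12$$
*and $\mathbb E|\langle\hat x,\psi_{\mathbf O}\rangle|\to0$ uniformly over its words $\mathbf O$.*

*Proof in case (i).* Start with each worker in its own group. As long as two groups each have total storage at most $nd/4$, merge them. This ends with $g\le4\rho+1$ groups, each of total storage at most $\alpha nd$. Let $P_u$ be the orthogonal projection onto the common kernel of the maps in group $u$, so that $\operatorname{tr}P_u\ge(1-\alpha)nd$. Extend the sequence by $P_{u+g}=P_u$.

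For $\omega\in\{0,1\}^\ell$ define a word $\mathbf O^\omega$ as follows. With $u=1+\omega_1+\dots+\omega_{r-1}$, its $r$-th letter is $P_u$ if $\omega_r=1$, and $I-P_u$ if $\omega_r=0$. Two such words have complementary letters at the first position where their indices differ. The $\mathbf O^\omega$ are thus mutually orthogonal projections, and summing over $\omega_\ell,\dots,\omega_1$ in turn shows that they add up to $J^{\otimes\ell}=I$.

The numbers $|\mathbf O^\omega|^2$ form a probability law on $\omega$, under which each digit equals $1$ with conditional probability at least $1-\alpha$ given the earlier ones. Let $\Psi_\ell$ be the sum of the $\mathbf O^\omega$ for which $\omega$ has at least $gR$ ones. Markov's inequality for the waiting time of the $gR$-th one gives
$$|J^{\otimes\ell}-\Psi_\ell|^2\le\frac{gR}{(1-\alpha)\ell}\le\frac12 .$$

Fix a word of $\Psi_\ell$, and let $r_1<\dots<r_{gR}$ be the positions of the first $gR$ ones. Use the representation (8) and condition on $X_0$ and $b$. List the $gR$ messages of the groups round by round. The group that sends the $u$-th message has shares that do not depend on $G_{2r_u-1}$, because $F_{2r_u-1}=P_u$ maps into its kernel. Speaker $2r_u-1$ of Proposition 1(a) can therefore send that message, and speaker $D$ can compute $\hat x$. Since $B=n^{1+o(1)}$, Proposition 1(a), after rescaling $b$ and $\hat x$, shows that the right side of (9) tends to zero. □

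*Proof in case (ii).* Let $P_i$ be the orthogonal projection onto $(\ker L_i)^\perp$. The share of worker $i$ is equivalent to $V_iX=P_i(A+\sigma\Xi_i)$. Let $Q_i$ be the orthogonal projection of $\mathcal X$ onto $(\ker V_i)^\perp$. Its rank is at most $\alpha nd$.

For $1\le i\le N$, let $E_iX\in\mathcal X$ have $V_iX/\sigma$ in the slot of $\Xi_i$ and zeros elsewhere. Put $E_0=I-\sum_{i\ge1}E_i$. These operators have norms bounded independently of $d$. For $1\le i\le N$ and $0\le j\le N$ they satisfy
$$V_iE_j=0\ \text{ if }j\ne i,\qquad E_i=E_iQ_i .\tag{10}$$

Call $\omega\in\{0,\dots,N\}^\ell$ *easy* if it contains no $0$ and changes value fewer than $R$ times. Let $m$ be the number of easy sequences. Each is described by $R$ values and $R$ nonnegative run lengths, so $m\le N^R\binom{\ell+R-1}{R-1}$. Using $\binom{\ell+R-1}{R-1}x^\ell\le(1-x)^{-R}$ at $x=\sqrt\alpha$, and then $\ell>\tau R$, we get
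$$m\alpha^\ell\le\Big(\frac N{1-\sqrt\alpha}\Big)^R\alpha^{\ell/2}<2^{-R}\le\frac12 .\tag{11}$$

Write $E_\omega=\bigotimes_rE_{\omega_r}$, and for easy $\omega$ write $Q_\omega=\bigotimes_rQ_{\omega_r}$. For a positive integer $j$, define
$$T=\frac1m\sum_{\omega\text{ easy}}Q_\omega,\qquad\Phi=(I-T)^jJ^{\otimes\ell},\qquad\Psi_\ell=\sum_{\omega\text{ not easy}}E_\omega\Phi .$$
We have $0\preceq T\preceq I$ and $\operatorname{rank}T\le m(\alpha nd)^\ell$. The map $J^{\otimes\ell}-\Phi$ thus has operator norm at most $1$ and rank at most $m(\alpha nd)^\ell$, which gives
$$|J^{\otimes\ell}-\Phi|^2\le m\alpha^\ell .$$
For easy $\omega$,
$$|Q_\omega\Phi|^2\le m[\Phi,T\Phi]\le m\max_{0\le x\le1}x(1-x)^{2j}\le\frac m{2j}.$$
Since the $E_\omega$ sum to the identity, (10) gives $\Phi-\Psi_\ell=\sum_{\omega\text{ easy}}E_\omega Q_\omega\Phi$. Hence $|\Phi-\Psi_\ell|\le C/\sqrt j$, with $C$ independent of $d$ and $j$. As (11) is strict, some fixed $j$ gives $|J^{\otimes\ell}-\Psi_\ell|^2\le1/2$ for all $d$.

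Now expand $(I-T)^j$ and rescale each tensor factor to have norm at most $1$. This writes $\Psi_\ell$ as a bounded combination of boundedly many words. For each of them there is a sequence $\omega$, not easy, such that the $r$-th letter maps into the range of $E_{\omega_r}$.

Fix such a word, use (8), and condition on $X_0$ and $b$. Make the even-numbered matrices public. By (10), $G_{2r-1}$ affects no share other than that of worker $\omega_r$. If some $\omega_r=0$, then $\hat x$ does not depend on $G_{2r-1}$, and integrating over this matrix gives $\mathbb E|\langle\hat x,w(G)\rangle|=O(n^{-1/2})$. Otherwise $\omega$ changes value at least $R$ times, and Proposition 1(b) applies with $G_{2r-1}$ held by worker $\omega_r$. In both cases the right side of (9) tends to zero. □

*Proof of Theorem 2.* Let $k=\lfloor\tau R\rfloor$ and expand $h=\sum_ta_tp_t$ in $L^2(\nu)$. By (1), $e_k(h)=\sum_{t\ge k}a_t^2\theta^{t+1}$. Fix $k'>k$ and put $p=\sum_{t<k'}a_tp_t$.

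Let $\psi_\ell$ be obtained from the combination $\Psi_\ell$ by replacing each word $\mathbf O$ with $\psi_{\mathbf O}$, and set
$$\psi=\sum_{k\le t<k'}a_t\psi_{t+1}.$$
Lemma 2 gives $\langle\hat x,\psi\rangle=o_P(1)$. By Lemma 1,
$$\begin{aligned}\|x_p-\hat x\|^2&\ge2\langle x_p-\hat x,\psi\rangle-\|\psi\|^2\\&=\sum_{k\le t<k'}a_t^2\theta^{t+1}\big(1-|J^{\otimes(t+1)}-\Psi_{t+1}|^2\big)+o_P(1)\\&\ge\tfrac12\big(e_k(h)-e_{k'}(h)\big)-o_P(1).\end{aligned}$$
By (F2), $\|x_h-x_p\|^2\to e_{k'}(h)$ in probability. Since $e_{k'}(h)\to0$ as $k'\to\infty$, the triangle inequality completes the proof. □

### A.5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Choose $\theta$ with $\sqrt\theta=1-6/\sqrt\kappa$. Then $\theta\ge9/16$ and $\log(1/\theta)\le16/\sqrt\kappa$. Put $d'=d-1$, $n'=\lfloor d'/\theta\rfloor$ and $a=\sqrt{1-\theta}$. For large $d$ we have $n'+1\le2d$ and $n'd'\ge d^2$.

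Let $G\in\mathbb R^{n'\times d'}$ and $g\in\mathbb R^{n'}$ have independent $\mathcal N(0,1/n')$ entries. The hard instance is
$$A=\frac14\begin{bmatrix}a&0\\-g&G\\0&0\end{bmatrix},\qquad b=(1,0,\dots,0)^\top .$$
Let $y^*=(G^\top G)^{-1}G^\top g$ and $r=\|g-Gy^*\|$. By (F2) and (2), $r^2\to1-\theta$ and $\|y^*\|^2\to\theta/(1-\theta)$ in probability.

*The instance is admissible.* For $x=4(\xi,y)$ with $\xi\in\mathbb R$,
$$\|Ax\|^2=(a^2+r^2)\xi^2+\|G(y-\xi y^*)\|^2,$$
$$\|x\|^2/16\le(1+2\|y^*\|^2)\xi^2+2\|y-\xi y^*\|^2 .$$
Comparing these term by term gives
$$\lambda_{\min}(A^\top A)\ge\tfrac1{16}\min\big\{(1-\theta)^2,\tfrac12(1-\sqrt\theta)^2\big\}-o_P(1)=\frac9{8\kappa}-o_P(1).$$
Also $\|A\|\le(2+\sqrt2)/4+o_P(1)$. So $\kappa^{-1}I\preceq A^\top A\preceq I$ with probability tending to one.

*Reduction to Theorem 2.* Make $g$ public. In the noisy case, also make public the entries of every $\Xi_i$ outside the block occupied by $G$. The shares then become a linear preprocessing of $G$, with storage at most $\beta n'd'$ per worker and, in case (i), at most $\rho n'd'$ in total. In case (ii) the noise level is $4\sigma\sqrt{n'/n}$, which tends to a positive constant.

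Write the output as $\hat x=4(\xi,y)$, and put $\hat y=y/\xi$, or $\hat y=0$ if $\xi=0$. Theorem 2 applied to $(G,g)$, together with (2) at $z=1$, gives
$$\|\hat y-y^*\|^2\ge\frac{\theta^{k+1}}{2(1-\theta)}-o_P(1),\qquad k=\lfloor\tau R\rfloor.\tag{12}$$

*The objective gap.* With $\xi^*=a/(a^2+r^2)$, which tends to $1/(2a)$,
$$f(\hat x)-f(x^*)=\tfrac12(a^2+r^2)(\xi-\xi^*)^2+\tfrac12\|G(y-\xi y^*)\|^2 .$$
With probability at least $2/3-o(1)$, this is at most $\epsilon\le10^{-3}$. The first term then forces $\xi\ge1/(4a)$, outside an event of vanishing probability. Bounding the second term by (F2) and (12), and letting $d\to\infty$, we obtain
$$\epsilon\ge\frac{(1-\sqrt\theta)^2}{32a^2}\cdot\frac{\theta^{k+1}}{2(1-\theta)}=\frac{\theta^{k+1}}{64(1+\sqrt\theta)^2}\ge\frac{\theta^{\tau R}}{512}.$$
Taking logarithms and using $\log(1/\theta)\le16/\sqrt\kappa$ proves the theorem. □

*Proof of Corollary 1.* Each $\ker S_i$ has dimension at least $d\ge\lfloor n'/N\rfloor$. Choose a subspace of dimension $\lfloor n'/N\rfloor$ in each kernel, and an $n'$-dimensional subspace of $\mathbb R^n$ containing all of them. Multiply the instance $(A,b)$ above on the left by an orthogonal matrix that carries the $n'$ coordinates indexing the rows of $G$ onto this subspace. This does not change $f$.

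As a linear function of $G$, each share now has rank at most $(n'-\lfloor n'/N\rfloor)d'$. For large $d$ this is at most $\alpha n'd'$ with $\alpha=1-1/(2N)$. Theorem 2(i) applies with this $\alpha$ and $\rho=N$, so $\tau=4N(4N+1)\le18N^2$. The rest of the proof of Theorem 3 is unchanged. □

### A.6. Proof of Theorem 4

*Proof.* The lower bounds follow from Theorem 3, since $\log(1/(512\epsilon))\ge0.09\log(1/\epsilon)$ for $\epsilon\le10^{-3}$. In part (i) take $\rho=N$. In part (ii),
$$\tau\le\frac{2\log(7N)}{\log(1/\beta)}\le\frac{4\log N}{\log(1/\beta)}.$$

For the upper bounds we use the standard guarantee for Chebyshev iteration (Saad, 2003). If the spectrum of the Hessian, possibly preconditioned, lies in a known interval whose endpoints have ratio $\kappa'$, then $t$ steps from $0$ give
$$f(x_t)-f(x^*)\le4e^{-4t/\sqrt{\kappa'}}\big(f(0)-f(x^*)\big).$$
So $O(\sqrt{\kappa'}\log(1/\epsilon))$ steps reach accuracy $\epsilon/2$.

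*Part (i), $\beta<1$.* Since $N\beta>2$, the $2d$ rows can be divided among the workers when $d$ is large. Each step takes one round, and $\kappa'=\kappa$.

*Part (i), $\beta>1$.* This is Gaussian sketch preconditioning (Meng et al., 2014). Two workers hold $d$ rows each. A third holds $SA$, where $S$ has $m=\lfloor\beta d\rfloor$ rows and independent $\mathcal N(0,1/m)$ entries. Apply (F2) to $SU$, where $U$ is an orthonormal basis of the range of $A$. With probability tending to one,
$$\tfrac12(1-\beta^{-1/2})^2A^\top A\preceq(SA)^\top SA\preceq5A^\top A .$$
With this preconditioner $\kappa'$ depends only on $\beta$, and each step takes two rounds.

*Part (ii).* Run Algorithm 1 with blocks of nearly equal size and
$$j=\left\lfloor\frac{\log N}{\log(11/\beta)}\right\rfloor\ge\frac{\log N}{9\log(1/\beta)},\qquad K=\lceil3/\beta\rceil j .$$
It uses $\binom Kj\le(e\lceil3/\beta\rceil)^j\le(11/\beta)^j\le N$ workers. Each stores at most $j\lceil2d/K\rceil\le\beta d$ rows when $d$ is large. Each round performs $j$ steps, which gives the stated number of rounds.

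*Rounding and noise.* In all three protocols the number of matrix-vector operations is independent of $d$. All operator norms and vector norms are bounded independently of $d$, with probability tending to one. Rounding each transmitted coordinate to a multiple of $1/d$ therefore costs $O(d\log d)$ bits and changes the output by $O(d^{-1/2})$. In part (ii), the stored blocks are perturbed by at most $3\sigma$ in operator norm with probability tending to one, and this changes the output by $O(\sigma)$. For small $\sigma$ and large $d$, the final gap is at most $\epsilon$. □
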